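\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\f}{\bm{f}}
\newcommand{\hf}{\hat{\bm{f}}}

\begin{document}
\title{Revisiting the Sparse Weighted Nearest-Neighbor Method: Minimax Risk for Extreme Multi-Label Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retrieval and tagging systems select a few labels from millions of candidates, a task known as extreme multi-label classification (XMLC).
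For this task, Aoshima, Kobayashi, and Minami introduced the \emph{Sparse Weighted Nearest-Neighbor Method}.
They proved that its squared risk for one fixed label tends to zero, and left the rate open.
In this paper, we determine the minimax squared risk for all labels simultaneously, and show that their method attains it.
The upper and lower bounds match up to absolute constants for every feature set, sample size, concave modulus of continuity, number of labels, and level of label sparsity.
No density or doubling condition is needed.
We also determine the minimax regret for Precision@$K$.
For Lipschitz label probabilities and $s$-sparse features, the risk summed over the labels changes from order $n^{-2/(s+1)}$ to order $n^{-1/s}$ as labels are added, and then stops growing.
Finally, we show that optimality can fail if either the weight exponent is held fixed or the neighborhood is not truncated.
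\end{abstract}

\section{Introduction}

A search engine ranks documents for a query, and a tagging system ranks keywords for a document.
Both can be built by estimating, for each candidate label, the probability that it is relevant to a feature vector $\x\in\mathbb{R}^d$.
In \emph{extreme multi-label classification} (XMLC), the number $L$ of labels can exceed the number $n$ of training entries.
At the same time, a typical entry has few labels and few non-zero features.

\citet{Aoshima2018} exploited these sparsities in the \emph{Sparse Weighted Nearest-Neighbor Method}.
It lets the $S$ most similar training entries vote, each with its similarity raised to a power $\alpha$.
Their main theoretical result (Proposition 1, Risk Consistency) concerns one fixed label with a Lipschitz probability.
If the feature distribution has a density and full support, then the squared risk tends to zero as $S\to\infty$ and $S/n\to0$.
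They left the rate open, for lack of a counterpart of the covering radius for their similarity.

However, even a rate for one label would not explain the behavior in XMLC.
A ranking depends on the largest errors among all labels, and a union bound over the labels diverges with $L$.

In this paper, we solve the problem for all labels together.
Suppose that the expected number of labels at each feature vector is at most $m$, and measure the loss by the mean of the $K$ largest squared errors.
We show that the minimax risk is, up to absolute constants,
\begin{align}\label{eq:psi}
\Psi:=\min\left\{1,\ \frac mK,\ \inf_{h>0}\left[\omega(h)\min\Big\{\omega(h),\frac mK\Big\}+\frac{P(h)}{n}\log\Big(1+\frac mK\Big)\right]\right\}.
\end{align}
Here, $\omega$ is the modulus of continuity of the label probabilities, and $P$ is the packing number of the feature set with respect to the similarity.
The method of Aoshima et al.\ attains $\Psi$ with no change other than the choice of $(S,\alpha)$.
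The same choice is minimax for Precision@$K$.

Section \ref{sec:previous} reviews earlier results.
Section \ref{sec:method} states the risk bounds and compares the method with related estimators.
Section \ref{sec:sparse} evaluates $\Psi$ for sparse feature vectors, and Section \ref{sec:conclusion} lists the remaining questions.
All proofs are collected in Appendix \ref{sec:proofs}.

\section{Previous Works}\label{sec:previous}

In this section, we recall what is known for one response and for many labels.

For one response, consistency without assumptions on the feature distribution goes back to \citet{Stone1977}.
Recent treatments in metric spaces are \citet{Pestov2025} and \citet{Gyorfi2026}.
Nearest-neighbor rates in terms of covering numbers were given by \citet{Kulkarni1995} and \citet{Biau2010}.
For Lipschitz regression on a bounded subset of $\mathbb{R}^D$, the rate $n^{-2/(D+2)}$ is attained by the window kernel estimator and, if $D\ge3$, by nearest neighbors \citep[Theorems 5.2 and 6.2]{Gyorfi2002}.
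\citet{Kpotufe2011} gave nearly matching bounds for doubling measures.
Thus, for $L=1$, the balance of bias and variance in \eqref{eq:psi} is the classical one.

For many classes, \citet{Kontorovich2014} compared the one-nearest-neighbor rule with twice the Bayes risk, uniformly in the number of classes.
\citet{Puchkin2020} bounded the largest error of weighted nearest-neighbor estimates of the class probabilities.
Their bound uses conditions on the density and contains the logarithm of the number of classes.
When there are no features, \citet{Cohen2023} and \citet{Blanchard2024} gave dimension-free bounds for the largest error of Bernoulli means.
Lemma \ref{lemma:noise} below is a bound of this kind.

The closest works concern multi-label regret.
\citet{Chzhen2019} analyzed plug-in top-$K$ rules, used the sparsity condition (A2) below, and asked for the optimal dependence on $L$.
\citet{Busa2022} proved upper and lower regret bounds for the Hamming loss and Precision@$K$, including bounds for nearest-neighbor rules, and showed the benefit of label sparsity and of low noise.
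We do not consider low-noise conditions.
To our knowledge, the minimax squared risk under label sparsity has not been determined before.
Nor do we know of regret bounds that match up to absolute constants jointly in $n$, $L$, $m$, $K$, and the feature set.

\section{Method}\label{sec:method}

In this section, we first fix the model and the estimator.
We then give two lemmas, one on the neighbors and one on the labels, and derive the risk bounds from them.

\subsection{Mathematical Formulation}

For unit vectors $\x,\x'\in\mathbb{R}^d$ and a real number $\beta\ge0$, the similarity of \citet{Aoshima2018} is
\begin{align*}
\Sim(\x,\x'):=J(\x,\x')^\beta\,\x^\top\x',\qquad
J(\x,\x'):=\frac{|\Supp(\x)\cap\Supp(\x')|}{|\Supp(\x)\cup\Supp(\x')|}.
\end{align*}
Here, $\Supp(\x)$ is the set of indices of the non-zero coordinates, and $0^0:=1$ throughout.
Put
\begin{align*}
\delta(\x,\x'):=\sqrt{2-2\,\Sim(\x,\x')}\in[0,2].
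\end{align*}
For $\beta=0$, this is the Euclidean distance.
We never use a triangle inequality for $\delta$.

Let $\cX$ be any non-empty Borel subset of the unit sphere.
Its packing number $P(h)$ is the largest size of a subset in which $\delta>h$ for every two distinct points.
It is finite for $h>0$, because there are finitely many supports and $\delta$ is Euclidean on each of them.

Let $(\X,\Y),(\X_1,\Y_1),\ldots,(\X_n,\Y_n)$ be independent and identically distributed on $\cX\times\{0,1\}^L$, and let $f_l(\x):=\Prob[Y_l=1\mid\X=\x]$.
The labels of one entry may be arbitrarily dependent.
Fix $m\in[1,L]$ and a concave increasing bijection $\omega$ of $[0,\infty)$.
Let $\cP$ be the class of distributions such that, for all $\x,\x'$ in some set of probability one,
\begin{align*}
\text{(A1)}\quad \max_l|f_l(\x)-f_l(\x')|\le\omega(\delta(\x,\x')),
\qquad\qquad
\text{(A2)}\quad \sum_{l=1}^Lf_l(\x)\le m.
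\end{align*}
This includes the setting of Aoshima et al.
Indeed, (A2) is vacuous for $m=L$.
Also, $\|\x-\x'\|_2\le\delta(\x,\x')$ if $\x^\top\x'\ge0$, and $\delta(\x,\x')\ge\sqrt2$ otherwise.
Hence, Euclidean $\Lambda$-Lipschitz functions satisfy (A1) with $\omega(h)=\sqrt2\Lambda h$.

For $K\in\{1,\ldots,L\}$, define a norm and the corresponding risk by
\begin{align*}
\|\bm{z}\|_{(K)}^2:=\max_{|A|=K}\frac1K\sum_{l\in A}z_l^2,\qquad
R_K(\hf):=\E\|\hf(\X)-\f(\X)\|_{(K)}^2.
\end{align*}
Thus, $R_1$ is the expected largest squared error, which dominates the risk of each label, and $LR_L$ is the sum of the risks of all labels.
A rule that returns a set $\hat A(\x)$ of $K$ labels has the Precision@$K$ regret
\begin{align*}
\Reg_K(\hat A):=\frac1K\,\E\Big[\max_{|A|=K}\sum_{l\in A}f_l(\X)-\sum_{l\in\hat A(\X)}f_l(\X)\Big].
\end{align*}
We use the abbreviations
\begin{align*}
\rho:=\frac mK,\qquad u:=\min\{1,\rho\},\qquad \varphi:=\log(1+\rho),\qquad B(h):=\omega(h)\min\{\omega(h),\rho\}.
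\end{align*}
Then $\Psi=\min\{u,\inf_{h>0}[B(h)+\varphi P(h)/n]\}>0$.
Note that $u\log2\le\varphi\le\rho$.
For $t\ge1$, concavity gives $\omega(th)\le t\omega(h)$ and $B(th)\le t^2B(h)$.

\subsection{Sparse Weighted Nearest-Neighbor Method}

Fix $S\in\{1,\ldots,n\}$ and $\alpha\ge0$.
For a query $\x$, select the $S$ entries with the largest similarity, breaking ties by index.
Put $W_i:=\max\{\Sim(\x,\X_i),0\}^\alpha$ for the selected entries and $W_i:=0$ for the others.
The estimator of Aoshima et al.\ is
\begin{align*}
\hf_{S,\alpha}(\x):=\sum_{i=1}^nV_i\Y_i,\qquad V_i:=\frac{W_i}{Z},\qquad Z:=\sum_{i=1}^nW_i.
\end{align*}
We set it to $\bm{0}$ if $Z=0$.
Let $\hat A_{S,\alpha}(\x)$ consist of the $K$ labels with the largest estimates, again breaking ties by index.

\subsection{Neighbor Counts and Label Sparsity}

Let $M_h$ be the number of indices $i$ with $\delta(\X,\X_i)\le h$, and let $\delta_{(S)}$ be the $S$-th smallest value of $\delta(\X,\X_i)$.
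The following quantity takes the place of the covering radius:
\begin{align*}
q(h):=\E\frac1{1+M_h}.
\end{align*}

\begin{lemma}[Neighbor Count]\label{lemma:count}
For every feature distribution on $\cX$ and every $h>0$, we have $q(h)\le P(h)/(n+1)$ and $\Prob[\delta_{(S)}>h]\le Sq(h)$.
\end{lemma}

This is an application of the Caro--Wei bound on independent sets \citep[see][]{Alon2016}.
\citet{Mannor2011} used a related inequality in online learning.

Next, sparsity of the labels controls the noise in all of them at once.

\begin{lemma}[Label Noise]\label{lemma:noise}
Let $\Y_1,\ldots,\Y_n$ be independent random vectors in $\{0,1\}^L$ with $\E\|\Y_i\|_1\le m$, and let $v_1,\ldots,v_n$ be constants. Then,
\begin{align*}
\E\Big\|\sum_{i=1}^nv_i(\Y_i-\E\Y_i)\Big\|_{(K)}^2\le4\varphi\sum_{i=1}^nv_i^2.
\end{align*}
\end{lemma}

\subsection{Several Risk Bounds}

First, we bound the risk for every choice of the hyper-parameters.

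\begin{proposition}[Upper Bound of Squared Risk]\label{prop:upper}
Let $h:=\max\{1,\alpha\}^{-1/2}$. For every distribution in $\cP$,
\begin{align*}
R_K(\hf_{S,\alpha})\le\frac{16\varphi}{S}+32\varphi\,q(h)
+4\min\Big\{\E B(\delta_{(S)}),\ B(h)\big[4+2\log(1+2Sq(h))\big]\Big\}.
\end{align*}
\end{proposition}

The first term in the minimum is the usual nearest-neighbor bias.
The second uses the weights and the truncation together.
It is of order $B(h)$ whenever $Sq(h)$ is bounded, however far away the $S$-th neighbor may be.
The first term already strengthens the result of Aoshima et al.

\begin{corollary}[Uniform Risk Consistency]\label{cor:consistency}
Fix $d,\alpha,\beta,\omega$, and $m$. If $S\to\infty$ and $S/n\to0$, then $\sup_{L\ge m}\sup_{\cP}R_1(\hf_{S,\alpha})\to0$.
\end{corollary}

The second term leads to the main result.
The infima over $\hf$ and $\hat A$ below range over all rules based on the training dataset.

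\begin{theorem}[Minimax Risk]\label{thm:main}
For all $\cX,\beta,\omega,n,L,m$, and $K$ as above,
\begin{align*}
10^{-5}\,\Psi\le\inf_{\hf}\sup_{\cP}R_K(\hf)\le\inf_{S,\alpha}\sup_{\cP}R_K(\hf_{S,\alpha})\le50\,\Psi.
\end{align*}
If $2K\le L$, then also
\begin{align*}
\frac{\min\{u,\sqrt\Psi\}}{500}\le\inf_{\hat A}\sup_{\cP}\Reg_K(\hat A)\le\inf_{S,\alpha}\sup_{\cP}\Reg_K(\hat A_{S,\alpha})\le15\min\{u,\sqrt\Psi\}.
\end{align*}
To attain both upper bounds, take $h$ that minimizes $B(h)+\varphi P(h)/n$ within a factor $50/48$.
Use $(S,\alpha)=(\lceil n/P(h)\rceil,h^{-2})$ if $h\le1$, and $(S,\alpha)=(n,0)$ otherwise.
\end{theorem}

The additional assumptions of Aoshima et al.\ do not make the problem easier.
For $\beta=0$ and the whole sphere, the lower bounds remain valid for distributions with a positive density whose label probabilities satisfy (A1) and (A2) on all of $\mathbb{R}^d$ (Step 5 of the proof).

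Finally, for Precision@$K$, the hyper-parameters can be chosen from the data by penalized validation.
For integers $i,j\ge0$, give the candidate $\theta=(S,\alpha)=(\lceil n/2^j\rceil,4^i)$ the weight $\pi_\theta:=[2(i+1)(j+1)]^{-2}$.
Give the candidate $(n,0)$ the weight $1/4$.
Let $\hat G_\theta$ be the empirical Precision@$K$ of $\hat A_\theta$ on $n$ further independent entries, and let $\hat\theta$ maximize
\begin{align*}
\sqrt{\hat G_\theta}-\sqrt{\log(1/\pi_\theta)/n}.
\end{align*}
This choice does not use $\cX$, $\omega$, or $m$.

\begin{theorem}[Data-Driven Hyper-Parameters]\label{thm:adaptive}
There is an absolute constant $C$ such that
\begin{align*}
\sup_{\cP}\Reg_K(\hat A_{\hat\theta})\le C\min\left\{u,\ \inf_{h>0}\Big[B(h)+\varphi\,\frac{P(h)+\log\log(e+1/h)}{n}\Big]^{1/2}\right\}.
\end{align*}
\end{theorem}

Doubling $n$ changes $\Psi$ by at most a factor $2$.
Hence, this is the minimax order whenever $\log\log(e+1/h)=O(P(h))$, which holds for all the feature sets in Section \ref{sec:sparse}.

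\subsection{Relationships to Other Methods}

The method lies between two classical estimators.
With $\alpha=0$, it is the unweighted nearest-neighbor method.
With $S=n$, it is the kernel estimator with kernel $\max\{\Sim,0\}^\alpha$.
Neither special case has the optimality property of Theorem \ref{thm:main}.

\begin{proposition}[Both Hyper-Parameters Are Needed]\label{prop:both}
Let $L=m=K=1$, $\beta=0$, and $\omega(h)=h$.

(i) On the unit circle, $\Psi$ is of order $n^{-2/3}$, whereas $\inf_S\sup_{\cP}R_1(\hf_{S,\alpha})\ge2^{-\alpha}/\sqrt{128n}$ for every $\alpha$.

(ii) For every $\epsilon>0$, there are $d$, $\cX$, and $n$ such that $\Psi\le\epsilon$, whereas $\inf_\alpha\sup_{\cP}R_1(\hf_{n,\alpha})\ge1/600$.
\end{proposition}

The exponent $1/2$ in (i) is the one in the one-dimensional upper bounds of \citet{Biau2010}.
Aoshima et al.\ showed that their weights do not increase the asymptotic variance bound.
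By (i), the weights can improve the rate itself when $\alpha$ grows with $n$.

\section{Sparse Feature Vectors}\label{sec:sparse}

In this section, we make the bounds explicit for features with few non-zero coordinates.

\subsection{Settings}

Let $2\le s\le d$, and let $\cX$ consist of all unit vectors with at most $s$ non-zero coordinates.
The case $s=d$ is the whole sphere, as in Aoshima et al.
Put $\Gamma:=\binom ds$ and $C_\beta:=640\sqrt{1+\beta}$.
The symbol $\asymp$ denotes equality up to factors that depend only on $\beta$.
Define
\begin{align*}
N(h):=\binom{d}{s-\lfloor h^2s\rfloor}h^{-(s-1)}\quad(0<h\le1/2),\qquad N(h):=1\quad(h>1/2).
\end{align*}

\begin{lemma}[Packing Number]\label{lemma:packing}
For every $h>0$, we have $P(C_\beta h/4)\le N(h)\le P(h/400)$.
\end{lemma}

The proof refines the counting and volume arguments commonly used for sparse sets \citep[e.g.,][]{Raskutti2011}.
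A constant factor in $\log P$ would change the exponent of the rate, so we allow constants only in the radius.
The lemma also gives $P(h)\ge1/(800h)$, so Theorem \ref{thm:adaptive} is optimal on these sets up to an absolute constant.

\subsection{Results}

\begin{corollary}[Explicit Rates]\label{cor:rates}
We always have $\Psi\asymp\min\{u,\inf_{h>0}[B(h)+\varphi N(h)/n]\}$.
If $\omega(h)=h$, then the following hold.

(i) If $n\ge(1+\varphi)\,\Gamma\,(\log(ed/s))^{(s+1)/2}$, then
\begin{align*}
\Psi\asymp\min\left\{\Big(\frac{\varphi\Gamma}{n}\Big)^{2/(s+1)},\ \rho^{1-1/s}\Big(\frac{\varphi\Gamma}{n}\Big)^{1/s}\right\}.
\end{align*}

(ii) Let $K=1$, and fix $m$ and $\beta$. Suppose that $s\to\infty$, $d/s\to\infty$, and $\log n/\log\Gamma\to\tau$.
If $\tau\ge1$, then $\Psi\to0$. If $\tau<1$, then eventually $\Psi\asymp1-\tau$.
\end{corollary}

Taking $K=1$ and $K=L$ in (i), we obtain
\begin{align*}
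\inf_{\hf}\sup_{\cP}\E\max_l(\hat f_l(\X)-f_l(\X))^2&\asymp\Big(\frac{\Gamma\log(1+m)}{n}\Big)^{2/(s+1)},\\
\inf_{\hf}\sup_{\cP}\E\sum_l(\hat f_l(\X)-f_l(\X))^2&\asymp\min\left\{L^{\frac{s-1}{s+1}}\Big(\frac{m\Gamma}{n}\Big)^{2/(s+1)},\ m\Big(\frac\Gamma n\Big)^{1/s}\right\}.
\end{align*}
The first rate does not depend on $L$.
The second grows until $L$ is of order $m(n/\Gamma)^{1/s}$, and further labels cost nothing.
These orders are the same for all $\beta$.
Therefore, the method with any fixed $\beta$ is also rate optimal for the Euclidean Lipschitz class.

Aoshima et al.\ kept $\alpha$ fixed. The next bound covers that case.

\begin{corollary}[Fixed Weight Exponent]\label{cor:fixed}
If $s\ge4$, then for all $S$, $\alpha$, and $\omega$,
\begin{align*}
\sup_{\cP}R_K(\hf_{S,\alpha})\le\frac{16\varphi}{S}+12\,B\Big(C_\beta\Big(\frac{\Gamma S}{n}\Big)^{1/(s-1)}\Big)+\frac{32\varphi\Gamma}{n}\big(C_\beta^2\max\{1,\alpha\}\big)^{(s-1)/2}.
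\end{align*}
\end{corollary}

In their setting with $d\ge4$, this is $O(1/S+(S/n)^{2/(d-1)})$.
Taking $S$ of order $n^{2/(d+1)}$ gives the minimax rate $n^{-2/(d+1)}$.

\section{Conclusion}\label{sec:conclusion}

We replaced the one-label consistency of the Sparse Weighted Nearest-Neighbor Method by a finite-sample minimax theorem for all labels.
On every feature set, the squared risk and the Precision@$K$ regret are determined up to absolute constants by the sample size, the packing number, the modulus of continuity, and the ratio $m/K$.

Some questions remain.
Our data-driven choice of $(S,\alpha)$ covers only the regret, and the choice for the squared risk uses $\omega$, $m$, and $P$.
Condition (A2) is pointwise, and we have not determined the risk when it holds only on average over the features.
Sharp bounds under low-noise conditions are also left for future work.

\appendix
\section{Proofs}\label{sec:proofs}

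\begin{proof}[Proof of Lemma \ref{lemma:count}]
Put $\X_0:=\X$, and join distinct indices $i,j\in\{0,\ldots,n\}$ if $\delta(\X_i,\X_j)\le h$.
Order the vertices uniformly at random.
The vertices that precede all their neighbors are pairwise non-adjacent, so there are at most $P(h)$ of them.
Vertex $i$ is among them with probability $1/(1+\deg i)$.
Hence, $\sum_{i=0}^n1/(1+\deg i)\le P(h)$.
By exchangeability, each summand has expectation $q(h)$.
For the second claim, $\delta_{(S)}>h$ implies $S/(1+M_h)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:noise}]
Let $\bm{\xi}:=\sum_iv_i(\Y_i-\E\Y_i)$ and $\nu:=\sum_iv_i^2$. We may assume $\nu>0$.
Fix $l$, take independent copies $Y_{il}'$, and put
\begin{align*}
\zeta:=\sum_iv_i(Y_{il}-Y'_{il}),\qquad Q:=\sum_iv_i^2|Y_{il}-Y'_{il}|\le\nu.
\end{align*}
Let $\E'$ be the expectation given all the values $|Y_{il}-Y'_{il}|$.
Under this conditioning, the signs of the non-zero differences are independent and uniform.
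Thus, $\E'e^{t\zeta}\le e^{t^2Q/2}$ for all real $t$.
With an independent standard normal variable $g$,
\begin{align*}
\E'e^{\zeta^2/(4\nu)}=\E'e^{g\zeta/\sqrt{2\nu}}\le\E'e^{g^2Q/(4\nu)}=\Big(1-\frac Q{2\nu}\Big)^{-1/2}\le1+\frac Q{2\nu},
\end{align*}
because $(1-y)^{-1/2}\le1+y$ on $[0,1/2]$.
Since $\E Q\le2\sum_iv_i^2\,\E Y_{il}$, the Jensen inequality over the copies gives
\begin{align*}
\E e^{\xi_l^2/(4\nu)}-1\le\E e^{\zeta^2/(4\nu)}-1\le\frac1\nu\sum_iv_i^2\,\E Y_{il}.
\end{align*}
The right sides sum over $l$ to at most $m$.
By convexity,
\begin{align*}
e^{\|\bm{\xi}\|_{(K)}^2/(4\nu)}\le\max_{|A|=K}\frac1K\sum_{l\in A}e^{\xi_l^2/(4\nu)}\le1+\frac1K\sum_{l=1}^L\big(e^{\xi_l^2/(4\nu)}-1\big).
\end{align*}
The expectation of the right side is at most $1+\rho$.
Another use of the Jensen inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Condition on $\X,\X_1,\ldots,\X_n$.
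Let $r$ be the conditional risk, and write $\delta_i:=\delta(\X,\X_i)$ and $M:=M_h$.
The error vector has coordinates in $[-1,1]$, and its $\ell_1$ norm has conditional mean at most $2m$.
Therefore, in all cases,
\begin{align}\label{eq:trivial}
r\le\min\{1,2\rho\}\le2u\le3\varphi.
\end{align}

If $Z>0$, the error vector is the sum of the noise $\sum_iV_i(\Y_i-\f(\X_i))$ and the bias $\bm{\eta}:=\sum_iV_i(\f(\X_i)-\f(\X))$.
By (A2), $\|\bm{\eta}\|_1\le2m$, so $\|\bm{\eta}\|_{(K)}^2\le\min\{\|\bm{\eta}\|_\infty^2,2\rho\|\bm{\eta}\|_\infty\}$.
Together with Lemma \ref{lemma:noise}, this shows that, for $T\ge1$ and $t\ge0$,
\begin{align}\label{eq:split}
\|\bm{\eta}\|_\infty\le T\omega(t)\quad\Longrightarrow\quad r\le8\varphi\sum_iV_i^2+4T^2B(t).
\end{align}

Suppose that $M\ge1$.
A selected entry with $\delta_i\le h$ has $W_i\ge(1-h^2/2)^\alpha\ge1/2$.
This follows from the Bernoulli inequality if $\alpha\ge1$, and from $h=1$ if $\alpha<1$.
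There are $\min\{S,M\}$ such entries, so $Z\ge\min\{S,M\}/2$.
As every $W_i$ is at most $1$,
\begin{align}\label{eq:Z}
\sum_iV_i^2\le\frac1Z\le\frac2S+\frac4{1+M}.
\end{align}

We bound the bias in two ways.
First, (A1) gives $\|\bm{\eta}\|_\infty\le\omega(\delta_{(S)})$.
Second, it gives $\|\bm{\eta}\|_\infty\le T\omega(h)$ with $T:=\sum_iV_i\max\{1,\delta_i/h\}$.
If $\alpha<1$, then $T\le2$.
If $\alpha\ge1$, then $W_i\le e^{-\delta_i^2/(2h^2)}$.
Summing over the at most $S$ indices with $W_i>0$ and using the Jensen inequality twice,
\begin{align*}
T^2\le1+\sum_iV_i\frac{\delta_i^2}{h^2}\le1+2\sum_iV_i\log\frac1{W_i}\le1+2\log\sum_i\frac{V_i}{W_i}\le1+2\log\frac SZ.
\end{align*}
By \eqref{eq:Z}, in both cases $T^2\le4+2\log(1+2S/(1+M))$.
Now \eqref{eq:split} gives
\begin{align*}
r\le\frac{16\varphi}S+\frac{32\varphi}{1+M}+4\min\Big\{B(\delta_{(S)}),\ B(h)\Big[4+2\log\Big(1+\frac{2S}{1+M}\Big)\Big]\Big\}.
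\end{align*}
By \eqref{eq:trivial}, this also holds when $M=0$.
Taking expectations and using the concavity of the logarithm, we obtain the bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consistency}]
By Lemma \ref{lemma:count}, $q(h)\le P(h)/n$, and $\E B(\delta_{(S)})\le B(t)+B(2)SP(t)/n$ for every $t>0$.
Insert these bounds into Proposition \ref{prop:upper}, let $n\to\infty$, and then let $t\to0$.
None of the bounds depends on $L$ or on the distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bounds]
Take $h$, $S$, and $\alpha$ as in the statement, and write $R:=R_K(\hf_{S,\alpha})$.
We claim that $R\le48[B(h)+\varphi P(h)/n]$.

If $P(h)>n$, this follows from \eqref{eq:trivial}.
If $h>1$, then $V_i=1/n$ and $\|\bm{\eta}\|_\infty\le\omega(2)\le2\omega(h)$, so \eqref{eq:split} gives $R\le8\varphi/n+16B(h)$.
In the remaining case, $n/P(h)\le S\le2n/P(h)$, so $Sq(h)\le2$ by Lemma \ref{lemma:count}.
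Proposition \ref{prop:upper} then gives
\begin{align*}
R\le48\varphi P(h)/n+4(4+2\log5)B(h),
\end{align*}
which proves the claim.
Together with $R\le2u$, it yields $R\le50\Psi$.

For the regret, we use the usual plug-in comparison \citep[cf.][]{Wydmuch2018}.
Let $A^*$ be an optimal set at the query, and let $\hat A:=\hat A_{S,\alpha}$.
Since $\sum_{l\in\hat A}\hat f_l\ge\sum_{l\in A^*}\hat f_l$,
\begin{align*}
\sum_{l\in A^*}f_l-\sum_{l\in\hat A}f_l\le\sum_{l\in A^*}(f_l-\hat f_l)+\sum_{l\in\hat A}(\hat f_l-f_l)\le2K\|\hf-\f\|_{(K)}.
\end{align*}
The left side is also at most $Ku$. Hence, for every $(S,\alpha)$,
\begin{align}\label{eq:plugin}
\Reg_K(\hat A_{S,\alpha})\le\min\Big\{u,\ 2\sqrt{R_K(\hf_{S,\alpha})}\Big\}.
\end{align}
It remains to note that $2\sqrt{50}<15$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bounds]
We average over a product prior, in the manner of Assouad's method \citep[Chapter 2]{Tsybakov2009}.
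Assume $L\ge2$ until Step 5.

\emph{Step 1: The prior.}
The function $B$ is a continuous bijection of $[0,\infty)$, so we can choose $h$ with $B(h)=\Psi/2$.
Since $B(h)<u$, we have $\omega(h)\le1$.
By the definition of $\Psi$, we have $\varphi P(h)/n\ge\Psi/2$.
Let $\X$ be uniform on $P(h)$ points of $\cX$ with pairwise $\delta>h$.

Let $\Delta\in(0,\omega(h)]$, to be chosen later, and put
\begin{gather*}
\lambda:=\max\{\Delta,u\}\le1,\qquad a:=\lambda/4,\qquad \epsilon:=\Delta/20,\\
b:=\max\{2,\lfloor\rho\rfloor\},\qquad k:=\min\{K,\lfloor L/2\rfloor,\lfloor m/\lambda\rfloor\}.
\end{gather*}
Using $\lfloor L/2\rfloor\ge K/3$, $\lfloor m/\lambda\rfloor\ge m/(2\lambda)$, and $u\le\lambda$, we find
\begin{align}\label{eq:k}
\frac kK\ge\frac u{3\lambda},\qquad \frac{\Delta^2u}{\lambda}=\Delta\min\{\Delta,\rho\}\le\frac\Psi2.
\end{align}
The last inequality is an equality if $\Delta=\omega(h)$.

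We have $kb\le L$. This is clear if $b=2$, and otherwise $kb\le K\rho=m$.
Fix $k$ disjoint blocks of $b$ labels.
Independently for each support point and each block, mark one label of the block uniformly at random.
At that point, marked labels have probability $a+\epsilon$, the other labels in the blocks have probability $a$, and all remaining labels have probability $0$.
The labels are conditionally independent.

Condition (A1) holds because $\epsilon\le\omega(h)$.
The label probabilities sum to $k(ba+\epsilon)$.
This is at most $k\lambda\le m$ if $b=2$, and at most $kb\le m$ otherwise.
Thus, every distribution drawn from the prior belongs to $\cP$.

\emph{Step 2: The marked labels are hard to find.}
Let $t$ be the number of training feature vectors equal to $\X$.
By the Markov inequality, $t\le2n/P(h)$ with probability at least $1/2$.
Condition on features for which this holds.
By \eqref{eq:k}, $t\le4\varphi/\Psi\le2\varphi\lambda/(\Delta^2u)$.

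We also have $\varphi/u\le2\log b$.
Indeed, $\varphi/u\le1$ if $\rho\le1$, and $1+\rho\le b+2\le b^2$ otherwise.
Since $a(1-a)\ge3\lambda/16$,
\begin{align*}
\frac{t\epsilon^2}{a(1-a)}\le\frac{2\varphi}{75u}\le\frac{\log b}8.
\end{align*}
Fix a block, and let $p_l$ be the posterior probability that its label $l$ is marked at $\X$.
By independence, $p_l$ depends only on the labels of this block in those $t$ entries.
Let $\E_0$ refer to the law under which all these labels have probability $a$.
Let $\ell_l$ be the likelihood ratio, relative to this law, of the hypothesis that $l$ is marked.
Then,
\begin{align*}
\E_0(\ell_l-1)^2=\Big(1+\frac{\epsilon^2}{a(1-a)}\Big)^t-1\le b^{1/8}-1\le\frac{b-1}8.
\end{align*}
Using $\max_l\ell_l\le1+(\sum_l(\ell_l-1)^2)^{1/2}$, we get
\begin{align}\label{eq:posterior}
\E\max_lp_l=\frac1b\,\E_0\max_l\ell_l\le\frac1b+\sqrt{\frac{b-1}{8b}}\le\frac34.
\end{align}
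The last step is an equality for $b=2$, and follows from $1/3+1/\sqrt8<3/4$ for $b\ge3$.

\emph{Step 3: Squared risk.}
Take $\Delta=\omega(h)$.
Given any estimator, guess in each block the label with the largest estimate at $\X$.
By \eqref{eq:posterior}, each guess is wrong with probability at least $1/4$.
If it is wrong, then the guessed label or the marked label has an error of at least $\epsilon/2$.
Choosing one such label from each wrong block gives at most $k\le K$ labels.
Including the factor $1/2$ from the conditioning, the risk averaged over the prior is at least
\begin{align*}
\frac12\cdot\frac k4\cdot\frac{\epsilon^2}{4K}\ge\frac{\Delta^2u}{38400\,\lambda}=\frac{\Psi}{76800}.
\end{align*}

\emph{Step 4: Regret.}
Let $2K\le L$, and take $\Delta=\min\{\omega(h),u\}$.
Then $\lambda=u$ and $k=K$, so the marked labels form the optimal set.
Each unmarked label in $\hat A$ adds at least $\epsilon/K$ to the regret.
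Put $p_l:=0$ outside the blocks.
The posterior mean of the number of marked labels in $\hat A$ is
\begin{align*}
\sum_{l\in\hat A}p_l\le\Big(K\sum_lp_l^2\Big)^{1/2}\le\Big(K\sum_{\text{blocks}}\ \max_{l\in\text{block}}p_l\Big)^{1/2}.
\end{align*}
By \eqref{eq:posterior}, its expectation is at most $K\sqrt3/2$.
Hence, the regret averaged over the prior is at least $(1-\sqrt3/2)\epsilon/2\ge\Delta/300$.
Since $\omega(h)^2\ge B(h)=\Psi/2$, this is at least $\min\{u,\sqrt\Psi\}/500$.

\emph{Step 5: One label, and positive densities.}
If $L=1$, then $m=K=1$.
Use the construction for $L=2$ and $m=K=1$, which has the same $\Psi$ and satisfies $f_2=2a+\epsilon-f_1$.
An estimator $\hat f_1$ for one label gives the estimator $(\hat f_1,2a+\epsilon-\hat f_1)$ with the same loss.
Thus, Step 3 applies, and the theorem is proved.

For the remark after the theorem, let $\beta=0$ and let $\cX$ be the whole sphere.
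Replace each support point $\x_j$ by the uniform distribution on the cap of Euclidean radius $h/4$ around it.
Extend its increments to $\mathbb{R}^d$ as $\epsilon\min\{1,\max\{0,2-4\|\x-\x_j\|_2/h\}\}$.
These functions have disjoint supports for different $j$, so (A2) holds everywhere.
Each $f_l$ is $(4\epsilon/h)$-Lipschitz with oscillation at most $\epsilon$, which implies (A1) by the concavity of $\omega$.
Steps 2--4 are unchanged if $t$ counts the entries in the cap of $\X$.
Finally, mix in a proportion $\gamma>0$ of the uniform distribution on the sphere.
The lower bounds then hold with an additional factor $(1-\gamma)^{n+1}$, and we let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Put $t_\theta:=\sqrt{\log(1/\pi_\theta)/n}$.
We have $\sum_\theta\pi_\theta\le1$.
A maximizer exists because $\hat G_\theta\in[0,1]$ and only finitely many $t_\theta$ lie below any bound.
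Condition on the training dataset, and let $G_\theta\le u$ be the population Precision@$K$ of $\hat A_\theta$.

By \citet[Theorem 1]{Hoeffding1963}, an average of $n$ independent $[0,1]$-valued variables with mean $G$ is at least $y\ge G$ with probability at most $e^{-n\,\mathrm{kl}(y,G)}$, and likewise for the lower tail.
Here, $\mathrm{kl}$ is the Bernoulli relative entropy.
It dominates the squared Hellinger distance, so $\mathrm{kl}(y,G)\ge(\sqrt y-\sqrt G)^2$.
This gives the square-root form of the bound \citep[cf.][]{Okamoto1959}:
\begin{align*}
\Prob\big[|\hat G_\theta^{1/2}-G_\theta^{1/2}|>z\big]\le2e^{-nz^2}.
\end{align*}
Let $U:=\sup_\theta\max\{0,|\hat G_\theta^{1/2}-G_\theta^{1/2}|-t_\theta\}$.
A union bound gives $\Prob[U>z]\le2e^{-nz^2}$, so $\E U\le2/\sqrt n$.
For every $\theta$,
\begin{align*}
G_{\hat\theta}^{1/2}\ge\hat G_{\hat\theta}^{1/2}-t_{\hat\theta}-U\ge\hat G_\theta^{1/2}-t_\theta-U\ge G_\theta^{1/2}-2t_\theta-2U.
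\end{align*}
Thus, $G_\theta-G_{\hat\theta}\le4\sqrt u\,(t_\theta+U)$.
By \eqref{eq:plugin},
\begin{align}\label{eq:oracle}
\Reg_K(\hat A_{\hat\theta})\le2\sqrt{R_K(\hf_\theta)}+4\sqrt{u/n}\,\Big(\sqrt{\log(1/\pi_\theta)}+2\Big).
\end{align}

Fix $h>0$, and recall that $u\le\varphi/\log2$ and that every regret is at most $u$.
If $P(h)>n$, there is nothing to prove.
If $h>1$, apply \eqref{eq:oracle} to $\theta=(n,0)$, whose risk is at most $8\varphi/n+16B(h)$.
Otherwise, choose $i,j\ge0$ with $h\le2^{-i}<2h$ and $P(h)\le2^j<2P(h)$.
For this candidate, $q(2^{-i})\le P(h)/n$, $n/(2P(h))\le S\le2n/P(h)$, and $B(2^{-i})\le4B(h)$.
By Proposition \ref{prop:upper}, its risk is at most an absolute constant times $B(h)+\varphi P(h)/n$.
Moreover, $\log(1/\pi_\theta)$ is at most an absolute constant times $P(h)+\log\log(e+1/h)$.
Substitution into \eqref{eq:oracle} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:both}]
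(i) On the circle, $P(h)$ is of order $1/h$ for $h\le1$, which gives the order of $\Psi$.
If $\X$ is constant and $f=1/2$, the risk is $1/(4S)$.
Next, take $\x,\x'$ with $\x^\top\x'=1/2$, $f(\x)=0$, and $f(\x')=1$.
Give $\x$ the probability $S/(4n)$, and give $\x'$ the rest.
With probability at least $1/2$, at most $S/2$ training entries lie at $\x$.
Then the estimate at $\x$ is at least $2^{-\alpha}/2$, so the risk is at least $4^{-\alpha}S/(32n)$.
The larger of the two risks is at least their geometric mean, which proves the claim.

(ii) Fix an integer $T\ge\max\{3,3/\epsilon\}$, let $H$ be a large even integer, and put $n=HT$.
With orthonormal vectors $\bm{e}_0,\bm{e}_c,\bm{e}_{c,j}$, let $\cX$ consist of the $n$ points
\begin{align*}
\sqrt{1/2}\,\bm{e}_0+\sqrt{1/2-1/T}\,\bm{e}_c+\sqrt{1/T}\,\bm{e}_{c,j},\qquad 1\le c\le H,\ 1\le j\le T.
\end{align*}
Distinct points have similarity $1-1/T$ within a cluster $c$, and $1/2$ across clusters.
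Hence, $P(\sqrt{2/T})=H$ and $\Psi\le3/T\le\epsilon$.
Let $\X$ be uniform, and let $f$ be $1/4$ on the odd clusters and $3/4$ on the even ones.
This distribution belongs to $\cP$.

For $i=0,1$, let $E_i$ be the event that exactly $i$ training entries lie at the query, at most $10T$ lie in its cluster, and at least $n/3$ lie in clusters of the other parity.
As $H\to\infty$, we have $\Prob[E_i]\ge e^{-1}-1/10-o(1)$.
Choose $H$ so large that $\Prob[E_i]\ge1/4$ and $10T(1-1/T)^{\log_2n}\le1$.

If $\alpha\ge\log_2n$, then $Z\le3$ on $E_1$.
The entry at the query has $V_i\ge1/3$, so the conditional variance is at least $1/48$.
If $\alpha<\log_2n$, then $10T(2-2/T)^\alpha\le n$, so $Z\le2n2^{-\alpha}$ on $E_0$.
The clusters of the other parity then have normalized weight at least $1/6$, and the absolute bias is at least $1/12$.
In either case, the risk is at least $1/576$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:packing}]
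Both inequalities are immediate for $h>1/2$.
Let $h\le1/2$, and put $k:=s-\lfloor h^2s\rfloor\ge2$ and $D:=s-1$.

\emph{First inequality.}
If $h>1/80$, then $C_\beta h/4>2$ and the packing number is $1$.
Assume that $r:=80h\le1$.
Take a maximal subset of the unit sphere of $\mathbb{R}^k$ with pairwise distances above $r/2$.
The balls of radius $r/4$ around its points are disjoint and lie in the shell with radii $1\pm r/4$.
Hence, its size is at most
\begin{align*}
\frac{(1+r/4)^k-(1-r/4)^k}{(r/4)^k}\le2k(1+4/r)^{k-1}\le(20/r)^{k-1}=(4h)^{-(k-1)}.
\end{align*}
The sphere can be partitioned into that many cells of diameter at most $r$.

For $\x\in\cX$, let $I$ index its $k$ largest coordinates in absolute value, and let $\x_I$ be its restriction to $I$.
Then $\|\x_I\|_2^2\ge k/s\ge1-h^2$, so $\bm{y}:=\x_I/\|\x_I\|_2$ satisfies $\|\x-\bm{y}\|_2^2=2-2\|\x_I\|_2\le2h^2$.
Classify $\x$ by $I$, by $\Supp(\x)\cap I$, and by the cell of $\bm{y}$.
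There are at most $\binom dk2^k(4h)^{-(k-1)}\le N(h)$ classes.

Let $\x,\x'$ belong to one class. Then $\|\x-\x'\|_2\le83h$.
If $\Supp(\x)\cap I\ne I$, both supports are contained in $I$, and so they coincide.
Otherwise, both supports contain $I$, and $1-J\le1-k/(2s-k)\le2h^2$.
Since $1-J^\beta\le(1+\beta)(1-J)$,
\begin{align*}
\delta(\x,\x')^2=\|\x-\x'\|_2^2+2(1-J^\beta)\,\x^\top\x'\le83^2h^2+4(1+\beta)h^2\le(C_\beta h/4)^2.
\end{align*}
Therefore, a packing contains at most one point of each class.

\emph{Second inequality.}
Greedily choose $s$-element subsets of $\{1,\ldots,d\}$ whose pairwise intersections have fewer than $k$ elements.
Each choice excludes at most $\binom sk\binom{d-k}{s-k}$ sets.
By the identity
\begin{align}\label{eq:binom}
\binom ds\binom sk=\binom dk\binom{d-k}{s-k},
\end{align}
we obtain at least $\binom dk/\binom sk^2\ge\binom dk16^{-D}$ supports.

Next, take a maximal subset of the cube $[1/(4\sqrt s),1/(2\sqrt s)]^D$ with pairwise distances above $h/400$.
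The balls of radius $h/400$ around its points cover the cube.
The unit ball of $\mathbb{R}^D$ has volume at most $(2\pi e/D)^{D/2}$, so the subset has at least
\begin{align*}
\Big(\frac{100}{h}\sqrt{\frac{D}{2\pi es}}\Big)^D\ge(16/h)^D
\end{align*}
points.
Append to each point the positive coordinate that makes it a unit vector.
This coordinate is at least $\sqrt3/2$.
Place these vectors on each chosen support, which gives at least $N(h)$ vectors.

Of two different supports, each has at least $s-k+1>h^2s$ indices outside the other.
All non-zero coordinates are at least $1/(4\sqrt s)$, so vectors on different supports are more than $h/4$ apart.
Finally, all inner products are non-negative, so $\delta$ is at least the Euclidean distance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
The first claim follows from Lemma \ref{lemma:packing} and $B(th)\le t^2B(h)$ for $t\ge1$.

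(i) Keep the notation $k$ and $D$.
By \eqref{eq:binom}, $\binom dk\le2^s\Gamma\le4^D\Gamma$, so $N(h)\le\Gamma(4/h)^D$ for all $h\le4$.
Lemma \ref{lemma:packing} gives
\begin{align}\label{eq:poly}
P(t)\le\Gamma(C_\beta/t)^D\qquad(0<t\le C_\beta).
\end{align}
Conversely, let $h\le1/2$ and $h^2\log(d/s)\le1$.
If $j:=s-k\ge1$, then
\begin{align*}
\log\binom{d-k}{j}\le j\log\frac ds+j\log\frac{es}j\le2s\le4D.
\end{align*}
By \eqref{eq:binom}, $N(h)\ge\Gamma(e^4h)^{-D}$, and this is also true if $j=0$.

Let $h_*$ solve $B(h_*)=\varphi\Gamma h_*^{-D}/n$.
Since $B(h)=\min\{h^2,\rho h\}$,
\begin{align*}
h_*=\max\left\{\Big(\frac{\varphi\Gamma}n\Big)^{1/(s+1)},\ \Big(\frac{\varphi\Gamma}{\rho n}\Big)^{1/s}\right\},
\end{align*}
and $B(h_*)$ is the minimum in the statement.
The condition on $n$ and $\varphi\le\rho$ give $h_*^2\log(ed/s)\le1$.
In particular, $h_*\le1$ and $B(h_*)\le u$.
Using \eqref{eq:poly} at $t=C_\beta h_*$, we get $\Psi\le(C_\beta^2+1)B(h_*)$.

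For the lower bound, put $c:=e^{-4}/400$.
If $h\le ch_*$, then $P(h)\ge N(e^{-4}h_*)\ge\Gamma h_*^{-D}$, so $\varphi P(h)/n\ge B(h_*)$.
If $h>ch_*$, then $B(h)\ge c^2B(h_*)$.
Hence, $\Psi\ge c^2B(h_*)$.

(ii) Here, $u=1$ and $B(h)=h^2$ for $h\le1$.
The bounds $(d/k)^k\le\binom dk\le(ed/k)^k$ show that $\log N(h)/\log\Gamma\to1-h^2$ for each fixed $h\le1/2$.
Thus, $N(h)/n$ tends to $0$ if $h^2>1-\tau$, and to $\infty$ if $h^2<1-\tau$.
By Lemma \ref{lemma:packing}, $\limsup\Psi\le(C_\beta h/4)^2$ in the first case, and eventually $\Psi\ge(h/400)^2$ in the second.

If $\tau\ge1$, let $h\to0$.
If $\tau<1$, take $h=\sqrt{1-\tau}/2$ for the lower bound and $h=2\sqrt{1-\tau}$ for the upper bound.
If the latter value exceeds $1/2$, use $\Psi\le1<16(1-\tau)$ instead.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Put $D:=s-1\ge3$ and $r:=C_\beta(\Gamma S/n)^{1/D}$.
By Lemma \ref{lemma:count}, \eqref{eq:poly}, and $\delta_{(S)}\le2$, we have $\Prob[\delta_{(S)}>t]\le(r/t)^D$ for all $t>0$.
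Therefore,
\begin{align*}
\E B(\delta_{(S)})\le B(r)\,\E\max\{1,\delta_{(S)}^2/r^2\}\le B(r)\Big(1+\int_1^\infty2y^{1-D}\,dy\Big)\le3B(r).
\end{align*}
Insert this into Proposition \ref{prop:upper}, and bound $q(h)$ by Lemma \ref{lemma:count} and \eqref{eq:poly}.
\end{proof}

\end{document}
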